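# The Trade-off Between Number and Depth of Source Replications in Transfer Learning for Individualized Prediction

Claude

*Autonomous unpublished manuscript*

**Abstract**—Transfer learning of stochastic kriging predicts one partially observed replication of a data-scarce process with help from other processes. Its existing guarantees assume a parametric Gaussian model and do not say how much source data is needed. We answer this question without Gaussian, smoothness or low-rank assumptions. Responses take $q$ levels and are observed at uniformly random locations among $d$. The individual is observed $k$ times, and the target population has a bounded density with respect to the source population. Count a source replication with $K\ge2$ observations as $q^{\min(K,k+1)}$ units. We prove that $dq^{2k}$ units are sufficient, and in the worst case necessary, to approach the Bayes predictor that knows the target population. This holds when the number of target replications, each with $k+1$ observations, lies between $q^{3k}$ and $dq^k$. All counts are up to factors polynomial in $k$, $q$, the largest $K$, the density bound and the inverse accuracy. When these parameters are fixed, $dq^{2k}$ two-point source replications suffice in time polynomial in $d$. A low-degree lower bound gives evidence that efficient methods cannot improve this exponent by using deeper replications. Finally, we find the exact limiting risk in a latent-label model where source and target may be unrelated.

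**Index Terms**—Individualized prediction, transfer learning, heterogeneous replications, sample complexity, stochastic kriging

## NOMENCLATURE

| Symbol | Meaning |
|---|---|
| $d,\ q$ | Numbers of input locations and response levels |
| $k,\ n$ | Number of observations of the individual, and $n=k+1$ |
| $m,\ M$ | Numbers of target and source replications |
| $K_i$ | Depth (number of observations) of source replication $i$ |
| $\bar K$ | $\max(n,K_1,\dots,K_M)$ |
| $M_{\rm eff}$ | Effective source size, $\sum_i q^{\min(K_i,n)}$ |
| $g$ | Profile of a replication |
| $\pi_S,\ \pi_T$ | Source and target processes |
| $\kappa$ | Upper bound on $d\pi_T/d\pi_S$ |
| $V$ | Subspace learned from the sources |
| $\Psi(V),\ \Delta_\pi(V)$ | Source residual and prediction residual of $V$ |

## 1 INTRODUCTION

Stochastic kriging [2] estimates the mean response of a process from noisy replications. Yao, Wu, Li and Wang [1] point out that engineers often need the response of one particular replication, such as one battery tested at three frequencies. They also note that the process of interest may have very few replications. Their setting has three features:

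- *Heterogeneous replications.* Replications are observed at different locations and different numbers of times.
- *Individual targets.* The object to be predicted is a replication, which may be far from its process mean.
- *Unequal availability.* Source processes have many replications and the target has few.

The method in [1] links the processes by Gaussian convolution kernels. Its theory concerns the kernel parameters and takes the convergence of maximum likelihood as a hypothesis. This leaves open the question that motivates the method: how many source replications, each measured how often, are needed to predict an individual as well as if its process were known?

We study this question when the population of curves is arbitrary. The Bayes predictor is then a nonlinear function of $k+1$ locations and $k$ responses, so tabulating it takes about $d^{k+1}q^k$ entries. We assume $q$ response levels and uniformly sampled locations. Polynomial factors are suppressed in the following summary, and the first three items assume that the target has a bounded density with respect to the source.

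- **The trade-off between number and depth.** For $2\le K\le k+1$, the worst-case number of depth-$K$ source replications needed is $dq^{2k-K}$, provided the target has between $q^{3k}$ and $dq^k$ replications. In this sense each extra measurement per replication saves a factor $q$. The bounds are nonasymptotic and allow unequal depths (Theorems 1 and 2).
- **The gain from transfer.** With enough source data, $q^{3k}$ target replications suffice for every $d$. Without sources, $dq^k$ are necessary.
- **Computation.** For fixed $k$, $q$, density bound and accuracy, $dq^{2k}$ two-point source replications suffice in polynomial time. Low-degree tests fail below this size at every fixed depth (Theorem 3).
- **Arbitrary sources.** In an asymptotic latent-label model with no similarity assumption, the optimal risk is determined by which locations the sources can tell apart (Theorem 4).

Section 2 reviews related work and states the problem. Section 3 gives the method and the theorems. Section 4 works out two examples, and Section 5 concludes. All proofs are in the supplementary materials.

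## 2 PRELIMINARIES AND PROBLEM FORMULATION

### 2.1 Related works

Transfer with multi-output Gaussian processes is analyzed in [1], [3], [4] within parametric covariance families. Minimax rates are known for transferring a smooth functional mean [5] and for estimating individual curves in a Gaussian hierarchy [6]. These results do not address the nonlinear Bayes predictor of an arbitrary population.

The closest work is on learning mixtures from short samples. Rabani, Schulman and Swamy [7] and Li, Rabani, Schulman and Swamy [8] learn a subspace from many two-point samples and then use a smaller number of long samples. Our two-stage design follows theirs. They recover the mixing law itself, which must have few atoms or lie in a low-dimensional subspace.

Kong et al. [9] combine shallow and deep tasks in mixed linear regression. Aliakbarpour et al. [10] find the smallest depth at which a shared linear representation can be learned for halfspace classifiers. One-sided matrix completion [11], [12] uses two entries per row under a low-rank model. We assume none of these structures, and we obtain matching exponents at every depth.

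Several tools are borrowed. We use the likelihood encoder [13], random codebooks as in channel resolvability [14], minimum-distance selection [15] and Maurey's sampling argument [16]. Our use of Grothendieck's inequality for sparse data follows [17]. The low-degree calculation follows the method of [18]–[20], and the resulting gap is analogous to the one for community detection with many groups.

### 2.2 Problem formulation

Let $\mathcal Y=\{0,\frac1{q-1},\dots,1\}$ with $q\ge2$, and let $\mathcal Z=\{1,\dots,d\}\times\mathcal Y$. A *profile* is a function $g:\mathcal Z\to[0,1]$ with $\sum_y g(x,y)=1$ for each $x$. A *process* is a probability law $\pi$ on profiles.

A replication of depth $K$ is generated by drawing $g\sim\pi$ and then $K$ independent observations $z_t=(x_t,y_t)$, with $x_t$ uniform and $y_t\sim g(x_t,\cdot)$. Profiles with values in $\{0,1\}$ are simply curves. The model therefore allows any mean trend and any dependence among the responses of a replication at different locations.

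Let $\nu$ be the product of the uniform probability on locations and counting measure on $\mathcal Y$. Inner products, $\|\cdot\|$ and $\|\cdot\|_1$ refer to $L^2$ and $L^1$ of $\nu$ or its powers. Thus $\|g\|\le1$, and $\|u\|_1\le q^{t/2}\|u\|$ for functions on $\mathcal Z^t$. For a tuple $D$ of observations, write

$$g(D)=\prod_{z\in D}g(z),\qquad p_\pi(D)=E_\pi\, g(D).$$

Then $p_\pi$ is the density of the tuple. We write $p_S$ and $p_T$ for the source and target.

The individual is a new target replication $(z_1,\dots,z_n)$, where $n=k+1$ and $k\ge1$. A predictor $\hat f$ sees the training data, $z_1,\dots,z_k$ and $x_n$. The oracle is $f^\star=E_{\pi_T}[y_n\mid z_1,\dots,z_k,x_n]$, and the regret is

$$\operatorname{Reg}(\hat f)=E(\hat f-y_n)^2-E(f^\star-y_n)^2=E(\hat f-f^\star)^2. \tag{1}$$

Predictors may be assumed to take values in $[0,1]$.

### 2.3 Challenges in transfer from shallow replications

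Replications of depth $K\le k$ do not in general identify the oracle, even when source and target coincide. They can only supply a representation, and they must certify that it is adequate at a depth they never reach.

A second difficulty arises in the target. Suppose each conditional density of one observation given the others is close to a known subspace. Projecting all $n$ coordinates onto that subspace can amplify the $L^1$ error by a factor exponential in $k$. Paying for this amplification would lose the optimal source exponent. Lemmas 1 and 2 resolve these two difficulties.

## 3 MODEL DEVELOPMENT

We use the following assumptions.

- **A1** All replications are independent and are generated as in Section 2.2.
- **A2** There are $M$ source replications, with fixed depths $K_i\ge2$.
- **A3** There are $m$ target replications of depth $n$, besides the individual.
- **A4** $\pi_T\le\kappa\pi_S$ for a known $\kappa\ge1$.

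Several sources are pooled by letting $\pi_S$ be their mixture. If A4 holds for one of several equally weighted sources, it holds for the pool with $\kappa$ multiplied by their number. The useful source need not be identified.

Throughout, $\epsilon\in(0,1)$ is the desired regret, and

$$\eta=\Big(\frac{\epsilon}{24n\kappa\sqrt q}\Big)^4,\qquad \Lambda=\Big(\frac{2kq\kappa}{\epsilon}\Big)^{c_1},\qquad c_2=10^{-9},$$

where $c_1$ is a sufficiently large absolute constant.

### 3.1 Transfer learning for individualized prediction

Fix $K\in\{2,\dots,n\}$ and put $j=K-2$. Consider $k$ observations of a source profile $g$, split into the first $j$, called $D$, and the rest, called $D'$. An integer $N\ge1$ and a number $L\ge1$ are *admissible* if

$$P\{g(D)>Np_S(D)\}\le\eta,\qquad P\{g(D')>Lp_S(D'\mid D)\}\le\eta. \tag{2}$$

So $\log N$ and $\log L$ bound the information gained from the two parts. Since $g\le1$, we have $E[g(D)/p_S(D)]\le q^j$ and $E[g(D')/p_S(D'\mid D)]\le q^{k-j}$. By Markov's inequality, the values

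$$N=\lceil q^j/\eta\rceil,\qquad L=q^{k-j}/\eta \tag{3}$$

are admissible for every source.

A *codebook* $c=(c_1,\dots,c_N)$ is a list of functions from $\mathcal Z$ to $\{1,\dots,qk+1\}/(qk)$. It assigns $D$ to group $a$ with weight $w_a(D)=c_a(D)/\sum_b c_b(D)$, where $c_a(D)$ is again a product. Define the operators

$$T^c_a(\pi)=E_\pi[w_a(D)\,g\otimes g].$$

They can be estimated at depth $K$, with $j$ observations choosing the group and the last two measuring its second moment. For a subspace $V\subset L^2(\nu)$, let

$$\Psi(V)=\max_c\sum_{a=1}^N\ \max_{s\perp V,\ \|s\|\le1}\langle s,T_a^c(\pi_S)s\rangle, \tag{4}$$

$$\Delta_\pi(V)=\int_{\mathcal Z^k}\ \min_{v\in V}\|p_\pi(z_1,\dots,z_k,\cdot)-v\|_1\,d\nu^k. \tag{5}$$

The second quantity is the expected $L^1$ distance from $V$ of the predictive density after $k$ observations.

**Lemma 1** *Under A4 and (2), every subspace $V$ satisfies*

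$$\Delta_{\pi_T}(V)\le\kappa\sqrt q\,\big(5\eta+2L\Psi(V)/\eta\big)^{1/4}.$$

*Remarks on Lemma 1:* The proof is in Section A. The maximum in (4) involves about $Nd$ parameters, and the lemma asks for accuracy about $1/L$. This leads to $dNL^2$ source replications. Information that a source replication reveals is paid for once, and information beyond its depth is paid for twice.

**Lemma 2** *Let $\dim V\le r$, $\zeta\in(0,1)$ and $\xi=\zeta/(nq^n)$. There is a finite family $\mathcal P_V$ of nonnegative functions on $\mathcal Z^n$ with*

$$\log|\mathcal P_V|\le n\lceil\xi^{-2}\rceil\big(\lceil q^n/\zeta^2\rceil+r\big)\log(5/\xi)$$

*such that every process $\pi$ satisfies*

$$\min_{u\in\mathcal P_V}\|u-p_\pi\|_1\le2n\Delta_\pi(V)+7\zeta .$$

*Remarks on Lemma 2:* The size bound does not involve $d$, and the error grows only linearly in $n$. The proof, in Section B, replaces the $n$ projections by $n$ successive least-absolute-deviation fits.

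The two lemmas give the following procedure, whose details are in Section C.

1. Find a process $\hat\pi$ whose operators $T_a^c(\hat\pi)$ agree with robust estimates from the source data, for all codebooks at once.
2. Let $V$ be spanned by the leading eigenfunctions of $E_{\hat\pi}[g\otimes g]$.
3. Use the target replications to select $\hat p\in\mathcal P_V$ by minimum distance.
4. Predict with the conditional mean under $\hat p$.

### 3.2 Sample complexity of transfer

**Theorem 1** *(Sufficient source data) Assume A1–A4 and $m\ge\Lambda q^{3k}$. There is a predictor with regret at most $\epsilon$ under either of the following conditions.*

*(i) At least $\Lambda dNL^2$ source replications have depth at least $K$, where $2\le K\le n$ and $(N,L)$ is a known admissible pair.*

*(ii) $M_{\rm eff}=\sum_i q^{\min(K_i,n)}\ge\Lambda dq^{2k}$.*

Part (ii) needs no knowledge of the processes beyond $\kappa$. The next theorem shows that its exponent cannot be improved.

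**Theorem 2** *(Necessary source data) Assume A1–A3, $q^{k-1}\ge100$ and $d\ge200n^2$. If*

$$M_{\rm eff}+mq^n\le \frac{c_2\,dq^{2k}}{k\bar K},$$

*then every predictor has regret greater than $1/20$ for some pair with $\pi_S=\pi_T$.*

The proofs are in Sections C and D. Under the conditions on $d$, $k$ and $q$ in Theorem 2, suppose that $\epsilon\le1/20$ and

$$\Lambda q^{3k}\le m\le \frac{c_2\,dq^{k-1}}{2k\bar K}.$$

The critical value of $M_{\rm eff}$ is then $dq^{2k}$, up to a factor polynomial in $\bar K$, $q$, $\kappa$ and $1/\epsilon$.

For example, let $q=2$ and $k=\frac14\log_2d$, with $\kappa$ and $\epsilon\le1/20$ fixed. Up to powers of $\log d$, the requirements are as follows.

| Source depth | Source replications | Target replications |
|---|---|---|
| No sources | None | $d^{5/4}$, necessary and sufficient |
| $2$ | $d^{3/2}$, necessary and sufficient | $d^{3/4}$ |
| $k/2$ | $d^{11/8}$, necessary and sufficient | $d^{3/4}$ |
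| $k+1$ | $d^{5/4}$, necessary and sufficient | $d^{3/4}$ |

The upper bound in the first row follows by using half of the target data as a source.

In [1] the target combines components from several sources. Theorem 1 extends to pointwise combinations, even when they are nonlinear and unknown.

**Corollary 1** *(Unknown links) Replace A4 by the following condition. A target replication is obtained by applying an unknown map $\psi:\mathcal Y^l\to\mathcal Y$ to the responses of $l$ independent replications observed at the same locations. The number $l$ is known, and each of the $l$ underlying processes is at most $\kappa\pi_S$. Then Theorem 1(ii) holds with $\epsilon/l$ in place of $\epsilon$ in $\Lambda$, provided $m\ge\Lambda(q^{3k}+q^l)$.*

### 3.3 Computation and negative transfer

Step 1 searches over exponentially many codebooks. With two observations per source replication, it can be replaced by a semidefinite program.

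Say that a statistic has *degree* at most $b$ if it is a sum of functions that each depend on at most $b$ replications. Let $\mathbb P_0$ be the law of the data when all responses are independent and uniform.

**Theorem 3** *(Polynomial time) Assume A1–A3, and fix $k,q,\kappa,\epsilon$ and $\bar K$.*

*(i) Under A4, if $M\ge\Lambda dq^{2k}$ and $m\ge\Lambda q^{3k}$, then regret at most $\epsilon$ is attainable in time polynomial in $d$.*

*(ii) Let $q^{k-1}\ge100$ and $d\to\infty$. There is a prior on $\pi_S=\pi_T$, with marginal data law $\mathbb P_1$, that has two properties.*

- *If $M+m\le c_2dq^{2k-2}/\bar K^2$ and $b=o(d/\log d)$, then $E_1F\le O(1)\,(E_0F^2)^{1/2}$ uniformly over statistics $F$ of degree at most $b$.*
- *Any predictor with regret at most $1/20$ whenever $\pi_S=\pi_T$ yields a test of $\mathbb P_0$ against $\mathbb P_1$ with level $o(1)$ and power at least $1/5-o(1)$. The test evaluates the predictor on $\lceil\sqrt d\rceil$ extra target replications.*

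The proof is in Section E. The rejection indicator of this test has $E_0F^2\to0$ while $E_1F$ stays away from zero. Below the stated sample size, no low-degree statistic behaves in this way. This is the usual form of evidence for computational hardness, and it is not a lower bound against all polynomial-time algorithms.

We now drop A4. Give the locations independent, unobserved labels $u_1,\dots,u_d$, uniform on $[0,1]$. Let $W_S(\omega,u,\cdot)$ and $W_T(\omega,u,\cdot)$ be arbitrary measurable probability vectors on $\mathcal Y$. A source profile is $g(x,y)=W_S(\omega,u_x,y)$ with $\omega$ uniform on $[0,1]$, and target profiles are defined in the same way from $W_T$.

The *source type* of a label is

$$\tau(u)=\Big(\int_BW_S(\omega,u,y)\,d\omega\Big)_{B\text{ a dyadic interval},\ y\in\mathcal Y}.$$

Two labels have the same type exactly when almost every source profile treats them alike. Draw independent uniform $\omega,U_1,\dots,U_n$, and conditionally independent $y_t\sim W_T(\omega,U_t,\cdot)$. Define

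$$\mathcal R^\circ=E\operatorname{Var}\big(y_n\mid y_1,\dots,y_k,\tau(U_1),\dots,\tau(U_n)\big). \tag{6}$$

**Theorem 4** *(Value of arbitrary sources) Assume A1–A3 given the labels, and fix $k,q,W_S,W_T$. Let $d\to\infty$, $M/d\to\infty$, $m\to\infty$ and $m/d\to0$. Every predictor, even one that knows $W_S$ and $W_T$, satisfies $\liminf E(\hat f-y_n)^2\ge\mathcal R^\circ$. A single predictor that knows neither kernel, and uses two observations per source replication, has risk converging to $\mathcal R^\circ$.*

The proof is in Section F. Pooling another source with a fixed positive weight refines $\tau$, so it cannot increase $\mathcal R^\circ$. This predictor therefore has no negative transfer in the limit.

## 4 CASE STUDY

**Curves with a Gaussian nugget.** Suppose a response is $f(x)+\sigma\varepsilon$ passed through a fixed $q$-level interval quantizer. Here $\varepsilon$ is standard normal, and $f$ is a random curve of arbitrary law with $|f|\le1$. Let $\bar W$ be the quantized law of $N(0,1+\sigma^2)$. By data processing,

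$$\mathrm{KL}(g(x,\cdot)\,\|\,\bar W)\le C:=\tfrac12\log(1+\sigma^{-2}).$$

The log-likelihood ratios are bounded. Hoeffding's inequality thus gives $\log[g(D)/\bar W(D)]\le jC+O(\sqrt{k\log(2/\eta)})$ with probability at least $1-\eta/2$. Markov's inequality gives $\bar W(D)\le2p_S(D)/\eta$ with the same probability. Both arguments also apply to $D'$ given $D$.

For fixed $q,\sigma,\kappa,\epsilon$, we may therefore take $\log N=jC+o(k)$ and $\log L=(k-j)C+o(k)$. In the setting of Theorem 1(i), it suffices to have

$$M=d\,(1+\sigma^{-2})^{k-K/2}\,e^{o(k)}$$

source replications of depth $K$. We do not claim a matching lower bound for this class.

**The first simulation of [1].** There the target mean $\cos5x+\sin5x$ is the average of two source means. The equicorrelated noise is a random shift plus a Gaussian nugget. Quantize the responses and treat the rescaled input as a hidden label.

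A quantized Gaussian law with known variance determines its mean, so $\tau$ determines both source means. It therefore determines the target profile at that label. Hence $\mathcal R^\circ$ equals the Bayes risk with known inputs. The predictor of Theorem 4 attains this risk asymptotically without knowing the inputs, the link, or which sources matter.

## 5 CONCLUSION

For finite response levels, uniform locations and a target dominated by the source, we have determined the source data needed for individualized prediction up to polynomial factors. When the target sample lies in the range given in Section 3.2, the condition is

$$\sum_iq^{\min(K_i,k+1)}\approx dq^{2k}.$$

Depth is exponentially valuable until it reaches the depth of the individual. The low-degree bound suggests that efficient methods cannot collect this gain.

Several questions remain. The polynomial $\Lambda$ is large, and we have not shown that the target size $q^{3k}$ is optimal. The exact trade-off under a prescribed noise law is open, as is the case of nonuniform or adaptively chosen locations.

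## SUPPLEMENTARY MATERIALS

We use three standard facts; see [21] for the last two.

- **F1** A ball of radius $a$ in an $r$-dimensional normed space has a $\xi$-net, contained in the ball, with at most $(1+2a/\xi)^r$ points.
- **F2** Take $M$ i.i.d. observations and a finite class $\mathcal T$ of functions, and put $H=\log(2|\mathcal T|)$. If the functions are bounded by 1, the expected largest absolute deviation of a sample mean is at most $\sqrt{2H/M}$. If they are bounded by $b$ and have variance at most 1, it is at most $\sqrt{2H/M}+2bH/(3M)$.
- **F3** For a loss that is 1-Lipschitz in the prediction, empirical risk minimization has expected excess risk at most twice the Rademacher average of the class of predictions.

### A. Proof of Lemma 1

All expectations refer to the source process, and $p=p_S$. Let $h$ be the component of $g$ orthogonal to $V$, so $\|h\|\le1$.

Let $E_j$ denote expectation when $g\sim\pi_S$, the observations $(D,D')$ are drawn from $g$, and $g'$ is a fresh draw from the posterior given $D$. Define $E_k$ in the same way, with $g'$ drawn from the posterior given $(D,D')$. Write $h'$ for the component of $g'$ orthogonal to $V$.

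*Step 1: a random codebook.* Round each profile up to $\bar g=(\lfloor qkg\rfloor+1)/(qk)$. Then $\bar g\ge g$ and $\int\bar g\,d\nu\le1+1/k$. Hence $\bar p(D)=\int\bar g(D)\,\pi_S(dg)$ has total mass at most $e$.

In (4), take $c_a=\bar g_a$ and $s=h_a$ in the $a$th term, where $g_1,\dots,g_N$ are independent draws from $\pi_S$. Average over these draws. Symmetry, Jensen's inequality in $g_2,\dots,g_N$, and $\bar g_1\ge g_1$ give

$$\Psi(V)\ge E\Big[\frac{Ng_1(D)}{g_1(D)+N\bar p(D)}\langle h,h_1\rangle^2\Big]
=E_j\Big[\frac{Np(D)}{g'(D)+N\bar p(D)}\langle h,h'\rangle^2\Big].$$

The equality is Bayes' formula. On the event

$$G=\{g'(D)\le Np(D),\ \ \bar p(D)\le p(D)/\eta\},$$

the last fraction is at least $\eta/2$. Therefore

$$E_j[\langle h,h'\rangle^21_G]\le2\Psi(V)/\eta. \tag{7}$$

*Step 2: from $j$ to $k$ observations.* The law of $(g,D,D',g')$ under $E_k$ has density $g'(D')/p(D'\mid D)$ with respect to its law under $E_j$. Let $G'$ be the event that this density is at most $L$.

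Under $E_k$, the triple $(g',D,D')$ has the same law as $(g,D,D')$. By (2) and Markov's inequality for $\bar p/p$, the event $G\cap G'$ fails with probability at most $(2+e)\eta\le5\eta$. Together with (7), this gives

$$E_k\langle h,h'\rangle^2\le5\eta+2L\Psi(V)/\eta. \tag{8}$$

*Step 3: the target.* Let $\beta=d\pi_T/d\pi_S\le\kappa$. Using the orthogonal projection as the approximant in (5),

$$\Delta_{\pi_T}(V)\le E\big\|E[\beta(g)h\mid D,D']\big\|_1
\le\sqrt q\,\big(E_k[\beta(g)\beta(g')\langle h,h'\rangle]\big)^{1/2}
\le\kappa\sqrt q\,\big(E_k\langle h,h'\rangle^2\big)^{1/4}.$$

The middle step uses that $g$ and $g'$ are i.i.d. given $(D,D')$. Substituting (8) proves the lemma. ∎

### B. Proof of Lemma 2

*The family.* Put $J=\lceil q^n/\zeta^2\rceil$ and $S=\lceil\xi^{-2}\rceil$. Let $\mathcal N$ be an $L^1$ $\xi$-net of $\{v\in V:\|v\|_1\le2\}$ with at most $(5/\xi)^r$ points.

Take any $v_1,\dots,v_S\in\mathcal N$ and any $b_1,\dots,b_S\in[0,1]^J$ whose entries are multiples of $\xi$. With a fixed rule for ties, they define a map

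$$F(z)=\operatorname*{arg\,min}_{\theta\in[0,1]^J}\ \sum_{i=1}^S\big|J^{-1}b_i\cdot\theta-v_i(z)\big|. \tag{9}$$

Let $\mathcal P_V$ consist of all functions $J^{-1}\sum_{a=1}^J\prod_{t=1}^nF_t(z_t)_a$, where each $F_t$ has the form (9). Counting the choices gives the stated size.

*A finite mixture.* Let $p=p_\pi$ on $\mathcal Z^n$ and $\Delta=\Delta_\pi(V)$. For independent $g_a\sim\pi$,

$$E\Big\|J^{-1}\sum_ag_a^{\otimes n}-p\Big\|^2\le 1/J.$$

So some choice $p^0=J^{-1}\sum_ag_a^{\otimes n}$ has $\|p^0-p\|_1\le\zeta$. We construct $F_1,\dots,F_n$ in turn, writing

$$p^t=J^{-1}\sum_a\ \prod_{i\le t}F_i(z_i)_a\prod_{i>t}g_a(z_i).$$

*Replacing coordinate $t$.* Write a point of $\mathcal Z^n$ as $(D,z)$, where $z=z_t$ and $D$ now lists the other $k$ coordinates. Then

$$p^{t-1}(D,z)=J^{-1}b(D)\cdot(g_a(z))_{a\le J}\quad\text{for some }b(D)\in[0,1]^J .$$

Since $\|p(D,\cdot)\|_1\le1$, its best $L^1$ approximant in $V$ has norm at most 2. Let $v_D\in\mathcal N$ be within $\xi$ of that approximant, and put $u(D,z)=v_D(z)$. As $p$ is symmetric in its coordinates,

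$$\|u-p\|_1\le\Delta+q^n\xi. \tag{10}$$

Let $\ell(\theta,z)$ be the average of $|J^{-1}b(D)\cdot\theta-v_D(z)|$ over uniform $D\in\mathcal Z^k$. Draw $D_1,\dots,D_S$ independently and uniformly. Define $F_t$ by (9), with $v_i=v_{D_i}$ and with $b_i$ equal to $b(D_i)$ rounded down to the grid.

Rounding changes each loss by at most $\xi$. The Rademacher average of the predictions $J^{-1}b_i\cdot\theta$ is at most $S^{-1/2}\le\xi$. By F3, for each $z$,

$$E\,\ell(F_t(z),z)\le\min_\theta\ell(\theta,z)+4\xi\le\ell\big((g_a(z))_a,z\big)+4\xi .$$

Average over uniform $z$ and multiply by the total mass $q^n$ of $\nu^n$. It follows that some draw satisfies

$$\|p^t-u\|_1\le\|p^{t-1}-u\|_1+4q^n\xi .$$

Applying (10) twice,

$$\|p^t-p\|_1\le\|p^{t-1}-p\|_1+2\Delta+6q^n\xi .$$

The previous error enters with coefficient one because every fit aims at the original $p$. After $n$ steps, $p^n\in\mathcal P_V$ and $\|p^n-p\|_1\le2n\Delta+7\zeta$. ∎

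### C. Proof of Theorem 1 and Corollary 1

*Source stage.* We may assume that $N$ and $L$ do not exceed the values in (3). Here $M$ denotes the number of source replications of depth at least $K$. Write the first $K$ observations of each as $(D,z,z')$.

Fix a $1/4$-net of the unit ball of $L^2(\nu)$ with at most $9^{dq}$ points. Let $\mathcal T$ be the class of statistics

$$X=\sum_{a=1}^Nw_a(D)\,s_a(z)\,s'_a(z'),$$

where $c$ ranges over codebooks and $s_a,s'_a$ range over the net. Then

$$H=\log(2|\mathcal T|)\le1+Ndq\log\big(81(qk+1)\big),\qquad E_\pi X=\sum_a\langle s_a,T^c_a(\pi)s'_a\rangle .$$

Given $g$, the parts $D,z,z'$ are independent, and $E[s(z)^2\mid g]\le\|s\|^2$. Since the weights sum to one, $EX^2\le1$.

Let $\hat e_X$ be the sample mean of $X$ clipped at $\pm\sqrt{M/H}$. Clipping causes a bias of at most $\sqrt{H/M}$. By F2, the error $\delta=\max_X|\hat e_X-E_{\pi_S}X|$ has $E\delta\le4\sqrt{H/M}$.

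Choose $\hat\pi$ to minimize $\max_X|\hat e_X-E_\pi X|$. A minimizer exists by compactness, and it satisfies $|E_{\hat\pi}X-E_{\pi_S}X|\le2\delta$ for all $X$. An operator norm is at most twice the maximum of its bilinear form over the net. Hence, for every codebook,

$$\sum_a\|T^c_a(\hat\pi)-T^c_a(\pi_S)\|_{\rm op}\le4\delta .$$

Let $V$ be the leading eigenspace of $E_{\hat\pi}[g\otimes g]$ of dimension $r=\lceil NL/\eta^2\rceil$, or the whole space if $r\ge dq$. This operator has trace at most 1 and dominates every $T^c_a(\hat\pi)$. Thus $\Psi(V)\le N/r+4\delta$. Suppose that

$$M\ge256HL^2/\eta^4. \tag{11}$$

Then $E\Psi(V)\le2\eta^2/L$. Lemma 1 and Jensen's inequality give

$$E\Delta_{\pi_T}(V)\le2\kappa\sqrt q\,\eta^{1/4}=\epsilon/(12n). \tag{12}$$

Condition (i) implies (11) when $c_1$ is large enough. Under condition (ii), truncate all depths at $n$. Some depth $K$ then occurs at least $M_{\rm eff}/(kq^K)$ times. With (3) we have $NL^2\le2q^{2k-K+2}\eta^{-3}$, so (11) holds again.

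*Target stage.* Condition on $V$, and take $\mathcal P_V$ with $\zeta=\epsilon/84$. Let $\hat P$ be the empirical law of the target replications. Let $\chi$ range over the functions $\operatorname{sign}(u-u')$ with $u,u'\in\mathcal P_V$. Choose $\hat p\in\mathcal P_V$ to minimize $\max_\chi|\int\chi\hat p-\hat P\chi|$.

If $u$ is the member closest to $p_T$, then $\|\hat p-u\|_1\le2\max_\chi|\int\chi u-\hat P\chi|$. Consequently

$$\|\hat p-p_T\|_1\le3\|u-p_T\|_1+2\max_\chi\Big|\hat P\chi-\int\chi p_T\Big|. \tag{13}$$

Let $\hat f=\sum_{y_n}y_n\hat p/\sum_{y_n}\hat p$, with $0/0=0$. Since $\sum_{y_n}(y_n-\hat f)\hat p=0$,

$$|f^\star-\hat f|\sum_{y_n}p_T=\Big|\sum_{y_n}(y_n-\hat f)(p_T-\hat p)\Big|\le\sum_{y_n}|p_T-\hat p| .$$

Integrating and using $|f^\star-\hat f|\le1$ gives

$$\operatorname{Reg}(\hat f)\le E\|\hat p-p_T\|_1. \tag{14}$$

By Lemma 2, F2, (13) and (14),

$$\operatorname{Reg}(\hat f)\le6nE\Delta_{\pi_T}(V)+\epsilon/2\quad\text{if }m\ge128\epsilon^{-2}\log(2|\mathcal P_V|^2). \tag{15}$$

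Since $r\le3q^k\eta^{-4}$, the size bound in Lemma 2 shows that $m\ge\Lambda q^{3k}$ is enough. Now (12) proves the theorem.

*Corollary 1.* Run the source stage and construct $\mathcal P_V$ with accuracy $\epsilon/(2l)$. By (12) and Lemma 2, each component process is within expected distance $\epsilon/(8l)$ of $\mathcal P_V$.

Normalize every member to a probability vector at each tuple of locations, using the uniform vector where the member vanishes. This at most doubles its distance from any $p_\pi$. For each $\psi$ and each choice of $l$ normalized members, form their product given the locations and apply $\psi$.

Errors add under products and do not increase under $\psi$. The new family is therefore within expected distance $\epsilon/4$ of $p_T$. Its log-size is at most $l\log|\mathcal P_V|+q^l\log q$. Applying (13), (14) and F2 to this family finishes the proof. ∎

### D. Proof of Theorem 2

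Let $R=q\lfloor q^{k-1}/100\rfloor$, so that $q^k/200\le R\le q^k/100$. Let $\Theta$ be an $R\times d$ array of independent uniform elements of $\mathcal Y$. Take $\pi_S=\pi_T$ to be uniform on its rows, viewed as curves. We bound the regret averaged over $\Theta$.

*The oracle.* The $n$ locations of the individual are distinct except with probability at most $n^2/d$. When they are distinct, each other row matches its $k$ responses with probability $q^{-k}$. Predicting with any matching row shows that the average oracle risk is at most

$$0.01+n^2/d. \tag{16}$$

*Information in the training data.* Fix the locations of a depth-$K$ replication. The probability $p_\Theta(y)$ of a response vector $y$ is an average of $R$ independent indicators with a common mean $\bar p(y)$. Bounding relative entropy by $\chi^2$ divergence,

$$I(\Theta;y)\le\sum_{y:\bar p(y)>0}\frac{\operatorname{Var}p_\Theta(y)}{\bar p(y)}\le\frac{q^K}{R}.$$

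Also $I(\Theta;y)\le K\log q$. Use the first bound for $K\le n$ and the second for $K>n$. Replications are independent given $\Theta$, so the full training data $\mathcal D$ satisfy

$$I(\Theta;\mathcal D)\le200\bar Kq^{-k}(M_{\rm eff}+mq^n)\le200c_2dq^k/k .$$

*The learner.* Choose $\lfloor d/n\rfloor$ disjoint $n$-tuples of locations. The restrictions of the rows to these tuples are mutually independent. Their mutual informations with $\mathcal D$ therefore sum to at most $I(\Theta;\mathcal D)$.

Average this inequality over permutations of the locations. For a uniform row $a$ and a uniform tuple $A$ of $n$ distinct locations,

$$E_{a,A}\,I(\Theta_{a,A};\mathcal D)\le\frac{I(\Theta;\mathcal D)}{R\lfloor d/n\rfloor}\le2\cdot10^{-4}.$$

By Pinsker's inequality, the law of $(\Theta_{a,A},\mathcal D)$ is on average within total variation $0.01$ of the product of its marginals. Under that product, $y_n$ is uniform and independent of everything the predictor sees. Its variance is $(q+1)/(12(q-1))>1/12$.

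The loss lies in $[0,1]$, so the average risk is at least $1/12-0.01-n^2/d$. Subtracting (16) and using $d\ge200n^2$ leaves an average regret of at least $1/12-0.03>1/20$. ∎

### E. Proof of Theorem 3

*Part (i).* For an operator $G$, let $\|G\|_\square=\max\langle s,Gs'\rangle$ over functions with $|s|,|s'|\le1$. Let $\|G\|_*$ be the semidefinite relaxation in which $s(z)s'(z')$ is replaced by an inner product of unit vectors. Grothendieck's inequality (see [17]) gives $\|G\|_\square\le\|G\|_*\le2\|G\|_\square$.

Put $T=E_{\pi_S}[g\otimes g]$. Define $\hat G$ by letting $\langle s,\hat Gs'\rangle$ be the source average of $s(z_1)s'(z_2)$. The maximum defining $\|\cdot\|_\square$ is attained at sign functions, so F2 gives

$$E\|\hat G-T\|_\square\le2\sqrt{dq/M}.$$

Let $\hat T$ minimize $\|\hat T-\hat G\|_*$ among positive semidefinite operators of trace at most 1. By duality this is a semidefinite program. Since $T$ is feasible, $\|\hat T-T\|_\square\le3\|\hat G-T\|_\square$.

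Let $V$ be the leading eigenspace of $\hat T$ of dimension $\min(r,dq)$. Then

$$\lambda:=\max_{s\perp V,\ |s|\le1}\langle s,Ts\rangle\qquad\text{satisfies}\qquad E\lambda\le q/r+6\sqrt{dq/M}. \tag{17}$$

For any square-integrable variable $\varphi$ defined jointly with a source profile, duality and Cauchy–Schwarz give

$$\min_{v\in V}\|E[\varphi g]-v\|_1=\max_{s\perp V,\ |s|\le1}E[\varphi\langle g,s\rangle]\le\sqrt{\lambda E\varphi^2}. \tag{18}$$

For a fixed $D\in\mathcal Z^k$, take $\varphi=\beta(g)g(D)$, so that $E\varphi^2\le\kappa p_T(D)$. Integrating (18) over $D$ yields $\Delta_{\pi_T}(V)\le\sqrt{\kappa\lambda q^k}$.

Choose $r=\lceil288n^2\kappa q^{k+1}/\epsilon^2\rceil$. With $M\ge\Lambda dq^{2k}$, (17) gives $E\Delta_{\pi_T}(V)\le\epsilon/(12n)$. Then (15) gives regret at most $\epsilon$.

Use only the required numbers of replications. With the parameters fixed, $r$ and $|\mathcal P_V|$ are bounded. The net in $V$, the linear programs (9) and the sums over $\mathcal Z^n$ then take time polynomial in $d$. Solving the numerical subproblems to inverse-polynomial precision changes only the constants.

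*Part (ii).* Take $R$ as in Section D. Now let the columns of $\Theta$ be independent, each uniform among the vectors in which every level occurs $R/q$ times. Again $\pi_S=\pi_T$ is uniform on the rows. Extend all $M'=M+m$ replications to depth $\bar K$, which only enlarges the class of statistics.

Let $\mathcal L_\Theta$ be the likelihood ratio of one replication with respect to $\mathbb P_0$. For an independent copy $\Theta'$, put

$$\rho=\frac1d\sum_xQ_x,\qquad Q_x(a,b)=q\,1\{\Theta_{ax}=\Theta'_{bx}\}-1 .$$

Balance gives $\sum_{a,b}\rho_{ab}=0$. Hence

$$X:=E_0[\mathcal L_\Theta\mathcal L_{\Theta'}]-1=R^{-2}\sum_{a,b}\big[(1+\rho_{ab})^{\bar K}-1-\bar K\rho_{ab}\big].$$

We have $0\le X\le q^{\bar K}$. If $\|\rho\|_F\le1/\bar K$, then also $X\le\bar K^2R^{-2}\|\rho\|_F^2$.

Expand the product of the $M'$ likelihood ratios in the centered factors $\mathcal L_\Theta-1$. Terms indexed by different sets of replications are orthogonal, and those involving more than $b$ replications are orthogonal to all statistics of degree at most $b$. Therefore

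$$\sup_{\deg F\le b}\frac{(E_1F)^2}{E_0F^2}=E\sum_{t\le b}\binom{M'}tX^t\le E\min\{e^{M'X},(1+M'X)^b\}. \tag{19}$$

The matrices $Q_x$ are independent and centered. Write $Q_x=\sum_yA_yA_y'^{\top}$, where $A_y(a)=\sqrt q\,(1\{\Theta_{ax}=y\}-1/q)$ and $A'_y$ is defined from $\Theta'$. The covariance of $A_y$ has operator norm at most $R/(R-1)\le2$.

So if $\|Z\|_F=1$, the variable $\operatorname{tr}(Z^\top Q_x)$ has variance at most $4q^2$ and is bounded by $qR$. Bernstein's inequality and a $1/2$-net give

$$P(\|\rho\|_F\ge t)\le5^{R^2}e^{-dt^2/(64q^2)},\qquad 0\le t\le t_0:=\min(1/\bar K,\ q/R).$$

The bound on $M'$ implies $M'\bar K^2/R^2\le d/(128q^2)$. Integrating the tail bound, the event $\|\rho\|_F\le t_0$ contributes at most $1+5^{R^2}$ to (19). Its complement contributes at most

$$5^{R^2}e^{-dt_0^2/(64q^2)}\,(1+M'q^{\bar K})^b,$$

which tends to zero when $b=o(d/\log d)$. This proves the first property.

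Two rows agree in a given column with probability at most $1/q$, so (16) still holds. A predictor with regret at most $1/20$ thus has average risk at most $0.06+o(1)$ under $\mathbb P_1$. By Markov's inequality, its risk given $\Theta$ and the training data is at most $0.075$ with probability at least $1/5-o(1)$.

Under $\mathbb P_0$, its conditional risk always exceeds $1/12$. Reject when its mean loss on the extra replications is below $0.08$. Hoeffding's inequality gives the second property. ∎

### F. Proof of Theorem 4

*Lower bound.* Reveal $\tau(u_x)$ for every location. The type determines $W_S(\cdot,u_x,\cdot)$ almost everywhere. Given the types, the source data are therefore independent of the labels.

With probability at least $1-n^2(m+1)/d$, the individual's $n$ locations are distinct and appear in no training replication of the target. This event depends only on the sampled locations. Condition on locations for which it holds.

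Given the types of the individual's locations, its labels and responses are then independent of all training data and all other types. Its conditional prediction risk is at least $\mathcal R^\circ$. Since $m/d\to0$, the lower bound follows.

*The predictor.* Construct $V$ as in Section E, with dimension at most $r$. Take a $1/r$-net of its $L^1$ ball of radius 2. Clip each net function to $[0,1]$ and round it to a multiple of $1/r$.

Put two locations in the same cell if all these functions agree at them for every $y$. There are at most $B_r=(r+1)^{q(5r)^r}$ cells. Let $r\to\infty$ so slowly that $(qB_r)^n/m\to0$.

Predict by the empirical conditional mean of $y_n$ in the target data, given the $n$ cells and $y_1,\dots,y_k$. The empirical law of cells and responses has expected $L^1$ error at most $\sqrt{(qB_r)^n/m}$. By the argument for (14), the risk is within $o(1)$ of that of the best predictor based on the cells. It remains to exhibit a good predictor of this kind.

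*Approximation.* Fix $\gamma>0$. Martingale convergence and the density of Lipschitz functions in $L^2$ provide a $[0,1]$-valued Lipschitz predictor with risk at most $\mathcal R^\circ+\gamma$. It uses $y_1,\dots,y_k$ and finitely many coordinates of each $\tau(U_t)$. With $d$ locations, its risk is at most $\mathcal R^\circ+\gamma+n^2/d$.

The coordinates it uses are values of finitely many functions

$$\phi_B(x,y)=\int_BW_S(\omega,u_x,y)\,d\omega .$$

Given the labels, (18) with $\varphi=1\{\omega\in B\}$ puts $\phi_B$ within $L^1$ distance $\sqrt\lambda$ of $V$. Since $0\le\phi_B\le1$ and $\|\phi_B\|_1\le1$, it is within $\sqrt\lambda+(q+1)/r$ of a function that depends on $x$ only through its cell.

By (17), this distance tends to zero in expectation. The individual's locations are uniform and independent of the labels and the source data. Substituting the cellwise functions into the Lipschitz predictor therefore changes its risk by $o(1)$. Letting $\gamma\to0$ completes the proof. ∎
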